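\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\Inp}{\mathcal{B}}
\newcommand{\Nbh}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf On the Flatness of Linearly Reachable Discrete-Time Systems\\ Away from Short Periodic Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In this contribution, we show that the Kalman rank condition is locally sufficient for the flatness of a nonlinear discrete-time system once its equilibria and short periodic orbits are excluded. If the linearization at an equilibrium is reachable in $\nu$ steps, then within a fixed neighborhood the system is flat around every compact shift-invariant set of solutions that contains no solution of period at most $2\nu$. The flat output, which depends on this set, is smooth and time-invariant and involves finitely many forward- and backward-shifts. No integrability condition is needed, and the number $m$ of inputs is arbitrary. A non-local version holds under a stability assumption and a rank condition along the solutions. For generic systems with $n\geq 3m-1$ states, we prove that the equilibrium itself cannot be included, that shifts in both directions are necessary, and that at sufficiently small amplitudes the required number of shifts has the order of the iterated logarithm of the ratio of amplitude to excitation. An academic example and the exact discretization of a quadrotor illustrate the results.
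\end{abstract}

\section{Introduction}
Flatness, which goes back to Fliess, L\'evine, Martin and Rouchon \cite{FLMR}, means that the solutions of a control system correspond one-to-one to arbitrary trajectories of a so-called flat output. In discrete time, both directions of this correspondence are smooth time-invariant maps that read finitely many past and future values \cite{DKS}, see also \cite{GM}.

Two subclasses are well understood. Forward-flatness can be decided by the test of \cite{KDS}, and backward-flatness by those of \cite{SKS-test,KSS}. Schrotshamer, Kolar and Sch\"oberl \cite{SKS} have shown that these systems become static feedback linearizable after prolongations and prelongations, respectively. Much less is known when both kinds of shifts are admitted. The conditions of \cite{Kaldmae} require the solution of partial differential equations. Reachability of the linearization along trajectories is necessary \cite{KDGS}, but around an equilibrium it is far from sufficient. There, a flat single-input system is already static feedback linearizable, and flatness can be lost under exact discretization \cite{DKS}. Applications, including the quadrotor in \cite{SKS}, therefore commonly rely on Euler discretizations in specially chosen coordinates.

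On the other hand, several known flat outputs are singular at equilibria and are used only along moving trajectories, see e.g.\ \cite[Sec.~4.1]{KDGS}. It is thus natural to ask which systems are flat away from their equilibria. Our answer is that, locally, the rank condition suffices as soon as a few short periods are excluded as well. Suppose that the linearization at an equilibrium is reachable in $\nu$ steps. We prove the following.
\begin{itemize}
\item Within a fixed neighborhood, the system is flat around every compact shift-invariant set $K$ of solutions that contains no solution of period at most $2\nu$ (Theorem~\ref{thm:local}). A single flat output serves all of $K$, and $K$ may be so large that its inputs approximate every small input sequence with a prescribed accuracy.
\item No smallness is needed if, for inputs in a given box, the system forgets its initial state exponentially and its linearization along every bounded solution is reachable in $\nu$ steps (Theorem~\ref{thm:global}).
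\item Flat output trajectories of amplitude $r$ that differ from all short periodic ones by $\eps$ in every window of a given length, where $C_0r^2\leq\eps\leq r$, can be parameterized with $O(1+\log^*(r/\eps))$ shifts (Theorem~\ref{thm:upper}). For generic systems with $n\geq3m-1$ this order is optimal. These systems are not flat around the equilibrium, and they are neither forward- nor backward-flat around any set of solutions near it (Theorem~\ref{thm:lower} and Lemma~\ref{lem:generic}).
\end{itemize}
The flat outputs depend on $K$ and are built from smooth, non-analytic functions. We do not give a test for flatness around the excluded orbits. An example shows that the bound $2\nu$ is optimal up to a factor of at most four.

The closest earlier idea is multirate sampling \cite{GK,MN}. If an external clock cuts the time axis into blocks of length $\nu$, the states at the cuts can be prescribed freely, but the resulting maps are time-varying. A time-invariant flat output has to extract the clock from the trajectory, smoothly on possibly connected sets of trajectories, and in such a way that the clock can be recovered from the output. Reading markers off an aperiodic sequence is Krieger's method in symbolic dynamics \cite{Krieger}, with a continuous variant in \cite{Lindenstrauss}. We combine this idea with the color reduction of Cole and Vishkin \cite{CV}, with the shifted grids used for Kolmogorov's superposition theorem \cite{Ostrand}, and with a deformation argument in the spirit of Moser \cite{Moser}. The lower bound follows the pattern of the canonical Ramsey theorem \cite{ER50}. Related arguments are known for distributed algorithms \cite{Linial} and for block factors of independent processes \cite{BGM}.

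Section~\ref{sec:two} defines flatness around a set of solutions. Section~\ref{sec:three} contains the construction and the bounds on the shifts, and Section~\ref{sec:four} presents two examples.

\paragraph*{Notation}
Sequences are indexed by $\Z$. We write $|\cdot|$ for the maximum norm and the induced matrix norm, $\|w\|=\sup_k|w(k)|$, and
\[
w_{[\alpha_1,\alpha_2]}(k)=(w(k+\alpha_1),\ldots,w(k+\alpha_2))\,.
\]
For a matrix $G$ of full row rank, $G^\dagger=G^T(GG^T)^{-1}$. The iterated logarithm $\log^*s$ is the number of applications of $\log_2$ needed to bring $s$ to a value of at most $1$. For instance, $\log^*2^{65536}=5$.

\section{Flatness around a set of solutions}\label{sec:two}
We study systems
\begin{equation}\label{eq:sys}
x^+=f(x,u)\,,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
with smooth $f$. A solution is a sequence $w=(x,u)$ that satisfies \eqref{eq:sys} for all $k\in\Z$. It has period $p$ if $w(k+p)=w(k)$ for all $k$, so that equilibria have period $1$.

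A \emph{finite-shift map} of order $N$ is a map of sequences of the form $(Tw)(k)=H(w_{[-N,N]}(k))$, where $H$ is smooth on an open set and does not depend on $k$. A set $K$ of sequences is called \emph{compact invariant} if it is closed under forward- and backward-shifts and compact for pointwise convergence. Such a set is uniformly bounded. A statement holds \emph{near} $K$ if it holds for all sequences within some fixed positive $\|\cdot\|$-distance of $K$. A finite-shift map that is defined on $K$ is defined and uniformly continuous near $K$, and it maps $K$ onto a compact invariant set.

\begin{defn}\label{def:equiv}
Let $S,S'$ be shift-invariant sets of sequences, and let $K\subset S$ be compact invariant. A finite-shift map $T$ is an \emph{equivalence} from $S$ to $S'$ around $K$ if there is a finite-shift map $T'$ such that
\[
\begin{aligned}
Tw&\in S', & T'Tw&=w && \text{for } w\in S \text{ near } K,\\
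T'w'&\in S, & TT'w'&=w' && \text{for } w'\in S' \text{ near } T(K).
\end{aligned}
\]
\end{defn}
Equivalences can be inverted and composed. We identify a system with its set of solutions.

\begin{defn}\label{def:flat}
The system \eqref{eq:sys} is \emph{flat around} $K$ if there is an equivalence $y=\varphi(w)$ around $K$ from \eqref{eq:sys} to the set of all sequences $y$ in $\R^m$. We call $\varphi$ a flat output and its inverse $F$ the parameterization. The system is forward-flat (backward-flat) around $K$ if $\varphi$ and $F$ can be chosen without backward-shifts (forward-shifts).
\end{defn}
If $K$ consists of one equilibrium, these are the notions used in \cite{DKS,SKS}, where the shifts of $w$ are expressed in non-redundant coordinates. The sets that we are interested in are much larger. For a fixed integer $\nu\geq1$, they are described as follows.

\begin{defn}\label{def:exciting}
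Let $\eps>0$ and $\ell\geq1$. A sequence $v$ in $\R^m$ is \emph{$(\eps,\ell)$-exciting} if
\[
|v_{[0,\ell-1]}(k+p)-v_{[0,\ell-1]}(k)|\geq\eps
\]
for all $k\in\Z$ and $p=1,\ldots,2\nu$. The compact invariant set of all such sequences with $\|v\|\leq r$ is denoted by $\Exc(r,\eps,\ell)$.
\end{defn}

\begin{rem}\label{rem:exciting}
Every compact invariant set of sequences in $\R^m$ without an element of period at most $2\nu$ is contained in some $\Exc(r,\eps,\ell)$. Indeed, let $O_N$ be the set of all $v$ such that for each $p\leq2\nu$ there is a $j$ with $|j|\leq N$ and $|v(j+p)-v(j)|>1/N$. These open sets increase with $N$ and cover the given set. Hence one of them contains it, and by invariance we can take $\eps=1/N$ and $\ell=2N+1$.

Moreover, every sequence lies within distance $(\nu+1)\eps$ of an $(\eps,1)$-exciting one. It suffices to round the first component of $v(k)$ to the nearest point of $\eps(k+(2\nu+1)\Z)$.
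\end{rem}

\section{Construction of flat outputs}\label{sec:three}
Along a trajectory of \eqref{eq:sys}, let $A(k)=\partial_xf$, $B(k)=\partial_uf$, $\Phi(l,k)=A(l-1)\cdots A(k)$ with $\Phi(k,k)=I$, and
\[
M(k)=\big(\Phi(k+\nu,k+1)B(k),\ \ldots,\ B(k+\nu-1)\big)\,.
\]
We first treat systems that are defined on $\R^n\times\R^m$ and meet two assumptions for some $\rho>0$.
\begin{itemize}
\item[(A1)] There are $c>0$ and $0<q<1$ such that $|\Phi(j,0)|\leq cq^j$ for all $j\geq0$, all $x(0)$, and all inputs with $\|u\|\leq\rho$.
\item[(A2)] Along every bounded solution with $\|u\|\leq\rho$, the matrices $M(k)$ have rank $n$.
\end{itemize}
Such a system will be deformed into a linear one. A change of the system equation at a single time $k$ can be absorbed by the inputs $u(k),\ldots,u(k+\nu)$, and such corrections do not interact if their times are far enough apart. We therefore need a schedule that tells which times are treated together. This schedule has to be read from a signal that the corrections leave unchanged.

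\subsection{Scheduling by an Exciting Signal}

\begin{lem}\label{lem:schedule}
For all $\rho,\eps>0$ and $\ell\geq1$, there are integers $W,\Gamma$ and smooth functions $\pi_1,\ldots,\pi_\Gamma:(-\rho,\rho)^{mW}\to[0,1]$ with sum $1$ such that
\begin{equation}\label{eq:separated}
\pi_\gamma(v_{[0,W-1]}(k))\;\pi_\gamma(v_{[0,W-1]}(k+p))=0
\end{equation}
for all $\gamma$, $k$, $1\leq p\leq2\nu$, and all $(\eps,\ell)$-exciting $v$ with $\|v\|<\rho$. Moreover, $W,\Gamma\leq C(1+\log^*(\rho/\eps))$, where $C$ depends only on $m,\nu,\ell$.
\end{lem}

\begin{proof}
We recall the reduction of \cite{CV}. For labels $e,e'\in\{0,\ldots,Q-1\}$, let $j\geq0$ be the lowest binary position at which they differ, with $j=0$ if $e=e'$. Let $g(e,e')$ be $2j$ plus the digit of $e$ at position $j$. If $e\neq e'$, then $g(e,e')\neq g(e',e'')$ for every $e''$, since equality would force $e$ and $e'$ to have the same digit at position $j$. The map $g$ replaces $Q$ labels by $2\lceil\log_2Q\rceil$ labels. After $t=O(1+\log^*Q)$ repetitions, we obtain a map $\bar g$ with values in $\{0,\ldots,5\}$ such that
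\begin{equation}\label{eq:CV}
e_0\neq e_1\ \Longrightarrow\ \bar g(e_0,\ldots,e_t)\neq\bar g(e_1,\ldots,e_{t+1})\,.
\end{equation}

Take $Q=\lceil2\rho/\eps+2\rceil^{m\ell}$ and $W=\ell+2\nu t$. For $i=0,\ldots,mW$, consider the quantizer
\[
s\mapsto\Big\lfloor \frac{s}{\eps}-\frac{i}{mW+1}\Big\rfloor\,.
\]
Applied to the entries of $v_{[0,\ell-1]}(k)$, it yields one of at most $Q$ words, whose number we denote by $e_i(k)$. The \emph{$i$th color} of the window $v_{[0,W-1]}(k)$ is the tuple
\[
\big(\bar g(e_i(k),e_i(k+p),\ldots,e_i(k+tp))\big)_{p=1,\ldots,2\nu}\,.
\]
Let $O_{i,\kappa}$ be the set of windows that have $i$th color $\kappa$ and no entry at a jump of the $i$th quantizer. These $\Gamma=(mW+1)6^{2\nu}$ sets are open. They cover $(-\rho,\rho)^{mW}$, since a window has $mW$ scalar entries and the jump sets of the $mW+1$ quantizers are disjoint. If $v$ is $(\eps,\ell)$-exciting, then $e_i(k)\neq e_i(k+p)$. By \eqref{eq:CV}, the windows at $k$ and $k+p$ then do not lie in the same $O_{i,\kappa}$. A partition of unity subordinate to this cover has the required properties.
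\end{proof}

The signal $v$ will be a staircase function of the input. Set $D=m(\nu+1)$.

\begin{lem}\label{lem:stairs}
For every $\eta>0$, there are smooth functions $s_i:\R\to\R$ and $\chi_i:\R^D\to[0,1]$, $i=0,\ldots,D$, with
\[
|s_i(t)-t|\leq\eta\,,\qquad \textstyle\sum_i\chi_i=1\,,\qquad|\partial\chi_i|\leq C/\eta\,,
\]
such that $s_i$, applied componentwise, is locally constant on a neighborhood of $\operatorname{supp}\chi_i$. Here $C$ depends only on $D$.
\end{lem}

\begin{proof}
By scaling we may assume $\eta=1$. Let $P_i$ be the set of real numbers at distance greater than $1/(4D+4)$ from $i/(D+1)+\Z$. On each interval of $P_i$, let $s_i$ equal the midpoint of that interval, and interpolate smoothly and monotonically in between. The complements of the $D+1$ sets $P_i$ are disjoint, so the open sets $(P_i)^D$ cover $\R^D$. Take for $\chi_i$ a $\Z^D$-periodic partition of unity subordinate to this cover.
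\end{proof}

\subsection{Deformation of the System}\label{sec:deform}
Consider a smooth family
\[
\Sigma_\lambda:\quad x^+=f(x,u,\lambda)\,,\qquad\lambda\in[0,1]\,,
\]
whose members satisfy (A1) and (A2) with the same $\rho,\nu,c,q$. In this subsection, $C$ and the constants in $O(\cdot)$ depend only on the family and on these numbers.

Let $\Inp$ be the set of inputs with $\|u\|\leq\rho$, which is compact for pointwise convergence. For $u\in\Inp$, start $\Sigma_\lambda$ at the origin at time $k-j$. By (A1), the resulting value of $x(k)$ changes by $O(q^j)$ when $j$ is increased by one. The limit $j\to\infty$ is a solution, which is uniformly bounded and continuous in $(u,\lambda)\in\Inp\times[0,1]$. Again by (A1), it is the only bounded solution with input $u$. In particular, it has period $p$ if and only if $u$ has.

We first choose infinitesimal corrections whose total effect on the input is zero. Along a bounded solution with $u\in\Inp$, write $f_\lambda(k)$ for the value of $\partial_\lambda f$ at time $k$, and define
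\[
\begin{aligned}
\xi(k)&=\textstyle\sum_{j<k}\Phi(k,j+1)f_\lambda(j)\,,\\
d(k)&=-M(k)^\dagger\,\Phi(k+\nu,k)\,\xi(k)\in\R^{m\nu},\\
a(k)&=(0,d(k+1))-(d(k),0)\in\R^D,
\end{aligned}
\]
with zero blocks of size $m$. The series converges uniformly. Hence $a(0)$ is a continuous function on $\Inp\times[0,1]$, which we denote by $a(u,\lambda)$. We regard $a(k)$ as a variation of the block
\[
U(k)=u_{[0,\nu]}(k)\,.
\]
It equals $d(k+1)$, placed at the times $k+1,\ldots,k+\nu$, minus $d(k)$, placed at the times $k,\ldots,k+\nu-1$. Consequently,
\begin{equation}\label{eq:telescope}
\text{the variations } a(k),\ k\in\Z,\ \text{add up to zero.}
\end{equation}
The derivatives of $x(k+\nu+1)$ with respect to $U(k)$ and to the value of $\lambda$ used at time $k$ are
\[
\begin{aligned}
G_0(k)&=\big(\Phi(k+\nu+1,k+1)B(k),\ M(k+1)\big)\\
&=\big(A(k+\nu)M(k),\ B(k+\nu)\big)\,,\\
E_0(k)&=\Phi(k+\nu+1,k+1)f_\lambda(k)\,.
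\end{aligned}
\]
By (A2) and compactness, $G_0(k)^\dagger$ is uniformly bounded. The two expressions for $G_0(k)$ give
\[
G_0(k)a(k)=-\Phi(k+\nu+1,k+1)\big(\xi(k+1)-A(k)\xi(k)\big),
\]
and therefore
\begin{equation}\label{eq:absorb}
G_0(k)\,a(k)+E_0(k)=0\,.
\end{equation}

Next, we describe a procedure that passes exactly from $\Sigma_\lambda$ to $\Sigma_{\lambda+h}$. Fix $\eta>0$ and $\ell$, take $s_i,\chi_i$ from Lemma~\ref{lem:stairs}, and take $\pi_\gamma$ from Lemma~\ref{lem:schedule} with $\eps=\eta$. Fix also an $\R^D$-valued polynomial $b$ in finitely many entries of a sequence, with $|b|\leq1+\max|a|$ on $\Inp$. It will serve as a finite substitute for $a$.

The procedure has the \emph{stages} $i=0,\ldots,D$. In stage $i$, we use the signal $v=s_i(u)$ and the equations
\begin{equation}\label{eq:inter}
\begin{aligned}
x(k+1)&=f(x(k),u(k),\tau(k))\,,\\
\tau(k)&=\lambda+h\sum_{j<i}\chi_j(U(k))+h\,\theta(k)\,\chi_i(U(k))
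\end{aligned}
\end{equation}
with $\theta(k)\in[0,1]$. For $\gamma=0,\ldots,\Gamma$, let $S_{i,\gamma}$ be the set of sequences with $\|v\|<\rho$ that satisfy \eqref{eq:inter} with
\[
\theta(k)=\theta_\gamma(k)=\sum_{1\leq\gamma'\leq\gamma}\pi_{\gamma'}(v_{[0,W-1]}(k))\,.
\]
These sets are shift-invariant. Since $\theta_0=0$ and $\theta_\Gamma=1$, among the sequences with $\|u\|<\rho-\eta$ we have
\[
S_{0,0}=\Sigma_\lambda\,,\qquad S_{i,\Gamma}=S_{i+1,0}\,,\qquad S_{D,\Gamma}=\Sigma_{\lambda+h}\,.
\]

A \emph{move} at time $k$ changes the single number $\theta(k)$. With $\theta$ treated as given, the entries of $U=U(k)$ occur only in the equations \eqref{eq:inter} for the times $k-\nu,\ldots,k+\nu$. Iterating these equations from $x(k-\nu)$ yields
\[
x(k+\nu+1)=\Psi(U,\theta(k))\,,
\]
where $x(k-\nu)$, the other inputs and the other values of $\theta$ are parameters. Let $G=\partial_U\Psi$, including the dependence through $\tau$, and let $E$ be the derivative of $x(k+\nu+1)$ with respect to $\tau(k)$. Then $\partial_{\theta(k)}\Psi=h\chi_i(U)E$. With $b(k)$ denoting the value of $b$ at the sequence $v$ shifted by $k$, the move consists in solving
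\begin{equation}\label{eq:ode}
\frac{\mathrm dU}{\mathrm d\theta(k)}=h\,\chi_i(U)\Big(b(k)-G^\dagger\big(G\,b(k)+E\big)\Big)
\end{equation}
for fixed $b(k)$, and in recomputing $x(k-\nu+1),\ldots,x(k+\nu)$. Wherever it is defined, a move has three properties.
\begin{itemize}
\item[(M1)] All equations \eqref{eq:inter} remain valid. Indeed, $GG^\dagger=I$ implies that $\Psi$ is constant along \eqref{eq:ode}.
\item[(M2)] The signal $v=s_i(u)$ does not change. Points outside $\operatorname{supp}\chi_i$ are stationary for \eqref{eq:ode}. Thus a non-constant solution stays in $\operatorname{supp}\chi_i$, where $s_i$ is locally constant.
\item[(M3)] Moves at times more than $2\nu$ apart are independent. They use disjoint sets of equations, and each one alters only variables that occur in no equation outside its own set.
\end{itemize}
\emph{Layer} $\gamma$ of stage $i$ performs, for all $k$ simultaneously, the move from $\theta_{\gamma-1}(k)$ to $\theta_\gamma(k)$. Let $T$ be the composition of the layers $\gamma=1,\ldots,\Gamma$ of all stages.

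\begin{prop}\label{prop:step}
There are constants $c_0\in(0,1/8]$ and $C$ with the following property. Let $\eta\leq c_0$, $0<h\leq c_0\eta$ and $\lambda+h\leq1$. Let $K$ be a compact invariant set of solutions of $\Sigma_\lambda$ with inputs in $\Exc(\rho-3\eta,8\eta,\ell)$. Then $T$ is an equivalence from $\Sigma_\lambda$ to $\Sigma_{\lambda+h}$ around $K$, and:
\begin{itemize}
\item[(i)] $\|Tw-w\|\leq Ch$ for $w\in K$.
\item[(ii)] If $|b(v)-a(u,\lambda)|\leq\beta$ for all $u,v\in\Inp$ with $\|u-v\|\leq2\eta$, then $T$ changes the input of every $w\in K$ by at most $Ch(\beta+h/\eta)$.
\item[(iii)] If $b=0$, then $T$ and its inverse can be taken of order at most $C_\ell(1+\log^*(1/\eta))$, where $C_\ell$ may also depend on $\ell$.
\end{itemize}
\end{prop}

\begin{proof}
Consider a sequence within distance $\eta$ of some $w\in K$. Its signal $v$ is within $2\eta$ of the input of $w$. Hence $\|v\|<\rho$, $v$ is $(\eta,\ell)$-exciting, and \eqref{eq:separated} applies. Since $|\tau-\lambda|\leq h$ and $\partial_U\tau=O(h/\eta)$, we have
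\[
G=G_0(k)+O(\eta+h/\eta)\,,
\]
with $G_0(k)$ taken along $w$. For small $c_0$, the matrix $G$ therefore has rank $n$, and $G$, $G^\dagger$, $E$ are uniformly bounded. By \eqref{eq:ode}, a move then changes inputs and states at the rate $O(h)$.

A given entry is affected only by the moves at $2\nu+1$ or fewer times $k$, and within one stage each $\theta(k)$ runs once from $0$ to $1$. As long as we stay within distance $\eta$ of $K$, the total displacement is thus at most $Ch$, independently of $\Gamma$. Decrease $c_0$ so that $Ch\leq\eta/4$. By induction over the layers, all moves starting from $K$ exist, and the successive images of $K$ stay within $\eta/4$ of $K$. This proves (i). Furthermore, a layer can be run forward or backward from any solution of the respective equations within $\eta/4$ of the respective image.

For such a solution, \eqref{eq:separated} shows that the times with $\theta_\gamma(k)\neq\theta_{\gamma-1}(k)$ are more than $2\nu$ apart. By (M2), the layer preserves $v$ and hence $\theta_{\gamma-1}$, $\theta_\gamma$ and all $b(k)$. By (M1) and (M3), it maps $S_{i,\gamma-1}$ to $S_{i,\gamma}$. Solving \eqref{eq:ode} from $\theta_\gamma(k)$ back to $\theta_{\gamma-1}(k)$ gives a two-sided inverse.

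To see that a layer is a finite-shift map, let $\Delta_k$ be the change that the move at $k$ produces in $U(k)$ and in the states computed from $x(k-\nu)$. By the smooth dependence of solutions of \eqref{eq:ode} on their data, $\Delta_k$ is a smooth function of finitely many entries around $k$. This function is the same for every $k$, and it vanishes if $\theta_\gamma(k)=\theta_{\gamma-1}(k)$. The layer adds the locally finite sum $\sum_k\Delta_k$ to the sequence, and the inverse has the same form. Thus every layer is an equivalence, and so is $T$.

(ii): Start from $w\in K$, and let $U_0(k)$ be the initial value of $U(k)$. All intermediate sequences are within $O(h)$ of $w$. During every move at $k$ we therefore have
\[
\begin{aligned}
G&=G_0(k)+O(h/\eta)\,, & E&=E_0(k)+O(h)\,,\\
\chi_i(U)&=\chi_i(U_0(k))+O(h/\eta)\,, & b(k)&=a(k)+O(\beta)\,.
\end{aligned}
\]
By \eqref{eq:absorb}, the right-hand side of \eqref{eq:ode} equals
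\[
h\,\chi_i(U_0(k))\,a(k)+h\,O(\beta+h/\eta)\,.
\]
Integrate over $\theta(k)\in[0,1]$ and sum over $i$. The moves at $k$ then add $h\,a(k)+h\,O(\beta+h/\eta)$ to $U(k)$. In the sum over $k$, the main terms cancel by \eqref{eq:telescope}, and each $u(j)$ receives $\nu+1$ error terms.

(iii): Since $v$ is constant during a stage, all $\theta_\gamma$ can be computed once, by a map of order at most $W$. With these values given, each layer has order at most $3\nu$. Hence the order $(D+1)(W+3\nu\Gamma)$ suffices in both directions, and Lemma~\ref{lem:schedule} gives the bound.
\end{proof}

The estimate (ii) allows us to repeat the step without losing the excitation.

\begin{prop}\label{prop:deform}
Let $K$ be a compact invariant set of solutions of $\Sigma_0$ with $\|u\|<\rho$ that contains no solution of period at most $2\nu$. For every $\eps>0$, there is an equivalence from $\Sigma_0$ to $\Sigma_1$ around $K$ that changes the inputs on $K$ by at most $\eps$. The image of $K$ again has inputs with $\|u\|<\rho$ and contains no solution of period at most $2\nu$.
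\end{prop}

\begin{proof}
No input of $K$ has period at most $2\nu$. By compactness and Remark~\ref{rem:exciting}, these inputs lie in some $\Exc(r,\eps_0,\ell)$ with $r<\rho$. We may assume $\eps\leq\min\{\eps_0/4,(\rho-r)/2\}$. Every sequence within $\eps$ of an input of $K$ then lies in $\Exc((\rho+r)/2,\eps_0/2,\ell)$, which will give the last claim.

With $C$ from Proposition~\ref{prop:step}, choose $\beta\in(0,1]$ such that $C\beta\leq\eps/2$. By uniform continuity, there is a positive $\eta\leq\min\{c_0,\eps_0/16,(\rho-r)/6\}$ such that
\[
|a(v,\lambda)-a(u,\lambda)|\leq\beta/2
\]
for all $\lambda$ and all $u,v\in\Inp$ with $\|u-v\|\leq2\eta$. Finally, choose $h=1/J$ with an integer $J$ so large that $h\leq c_0\eta$ and $Ch/\eta\leq\eps/2$.

For each $\lambda=0,h,\ldots,1-h$, the Stone--Weierstrass theorem provides a polynomial $b$ within $\beta/2$ of $a(\cdot,\lambda)$ on $\Inp$. Apply Proposition~\ref{prop:step} successively with these polynomials. After $j$ steps, the inputs have changed by at most $jh\eps\leq\eps$, so the assumptions of the next step hold. The composition of the $J$ steps is the required equivalence.
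\end{proof}

\subsection{Flatness Away from Short Periodic Orbits}
It remains to connect the given system to one whose input is a flat output.

\begin{thm}\label{thm:global}
Let the system \eqref{eq:sys} satisfy (A1) and (A2). Let $K$ be a compact invariant set of solutions with $\|u\|<\rho$ that contains no solution of period at most $2\nu$. Then the system is flat around $K$. For every $\eps>0$, the flat output can be chosen such that $\|y-u\|\leq\eps$ on $K$.
\end{thm}

\begin{proof}
The bounded solution with $u=0$ is constant. After a translation of $x$ we thus have $f(0,0)=0$. Let $(A,B)$ be the linearization at this point. The family
\begin{equation}\label{eq:scaling}
f(w,\lambda)=\frac{f(\lambda w)}{\lambda}=\int_0^1\partial_wf(s\lambda w)\,w\,\mathrm ds
\end{equation}
is smooth and connects $x^+=Ax+Bu$ at $\lambda=0$ with \eqref{eq:sys} at $\lambda=1$. Its Jacobians along a trajectory $w$ are those of \eqref{eq:sys} along the trajectory $\lambda w$. Hence (A1) and (A2) hold uniformly in $\lambda$.

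The matrix $A$ is Schur stable, and $(A,B)$ is reachable. Choose $L_1$ such that $A+BL_1$ is nilpotent. A matrix $A+BL$ is Schur stable if and only if $L=YP^{-1}$ for some $Y$ and some symmetric $P$ with
\[
\begin{pmatrix}P&AP+BY\\(AP+BY)^T&P\end{pmatrix}\succ0\,.
\]
This condition is convex in $(P,Y)$, so there is a smooth path of stabilizing gains $L_\lambda$ from $L_0=0$ to $L_1$. The systems $x^+=(A+BL_\lambda)x+Bu$ satisfy (A1) uniformly by compactness. They satisfy (A2) because feedback preserves reachability in $\nu$ steps.

Apply Proposition~\ref{prop:deform} with tolerance $\eps/2$ to the family \eqref{eq:scaling}, traversed from $1$ to $0$, and then to the linear family. We arrive at $x^+=(A+BL_1)x+Bu$, whose solutions are exactly the sequences with
\[
x(k)=\sum_{j=1}^n(A+BL_1)^{j-1}B\,u(k-j)\,.
\]
The input of this system is a flat output, and its composition with the two equivalences is a flat output of \eqref{eq:sys} around $K$.
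\end{proof}

Near an equilibrium, only the rank condition remains.

\begin{thm}\label{thm:local}
Let the linearization $(A,B)$ of \eqref{eq:sys} at an equilibrium satisfy
\begin{equation}\label{eq:kalman}
\operatorname{rank}(B,AB,\ldots,A^{\nu-1}B)=n\,.
\end{equation}
Then the equilibrium has a neighborhood $\Nbh\subset\R^{n+m}$ such that the system is flat around every compact invariant set of solutions with values in $\Nbh$ that contains no solution of period at most $2\nu$.
\end{thm}

\begin{proof}
Translations and linear static feedback affect neither flatness, nor periods, nor \eqref{eq:kalman}. We may thus assume that $f(w)=Ax+Bu+f_2(w)$ with nilpotent $A$ and $f_2(w)=O(|w|^2)$. Let $\psi$ be smooth, compactly supported, and equal to $1$ for $|w|\leq1$. Set
\begin{equation}\label{eq:cutoff}
\tilde f(w)=Ax+Bu+\psi(w/r_0)f_2(w)\,.
\end{equation}
For small $r_0$, this map is defined everywhere, and its Jacobian is everywhere within $O(r_0)$ of $(A,B)$. Hence (A2) holds, and any product of $n$ matrices $\partial_x\tilde f$ has norm at most $1/2$, which gives (A1). Both assumptions hold for every $\rho$, so Theorem~\ref{thm:global} applies to $\tilde f$. Let $\Nbh=\{|w|<r_0\}$. Near a compact invariant set with values in $\Nbh$, the systems defined by $f$ and $\tilde f$ have the same solutions.
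\end{proof}

\begin{rem}
No involutivity or integrability condition enters, and the only differential equations that are solved are the ordinary ones \eqref{eq:ode}. The theorems include $m=1$. Thus the coincidence of flatness and static feedback linearizability for one input \cite[Thm.~1]{DKS}, which is stated around an equilibrium, does not extend to the sets considered here, see Example~\ref{ex:academic}.
\end{rem}

\subsection{Number and Direction of the Shifts}
For small amplitudes, a single deformation step is enough. This leads to a very slowly growing bound on the number of shifts.

\begin{thm}\label{thm:upper}
Assume \eqref{eq:kalman} at an equilibrium, and fix $\ell$. There are constants $C_0,C_1$ such that the following holds for all $r,\eps>0$ with $C_0r^2\leq\eps\leq r$. The system is flat around a compact invariant set $K$ within distance $C_1r$ of the equilibrium, with $\varphi(K)=\Exc(r,\eps,\ell)$, and $\varphi$ and $F$ have order at most $C_1(1+\log^*(r/\eps))$.
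\end{thm}

\begin{proof}
Use the family \eqref{eq:scaling} for the map \eqref{eq:cutoff}, with $\rho=2$. Since $A$ is nilpotent, the input of $\Sigma_0$ is a flat output. Apply Proposition~\ref{prop:step} to the solutions of $\Sigma_0$ with inputs in $\Exc(1,\eps/r,\ell)$, taking
\[
\lambda=0\,,\qquad h=r\,,\qquad\eta=c_0\eps/r\,,\qquad b=0\,.
\]
Its assumptions hold if $C_0\geq c_0^{-2}$. Multiplication by $r$ maps the solutions of $\Sigma_r$ bijectively to those of $x^+=\tilde f(x,u)$, and we multiply the flat output by $r$ as well. By (i), the resulting solutions have size $O(r)$. As $r\leq1/C_0$, they lie in $\Nbh$ for large $C_0$. The bound on the order is (iii).
\end{proof}

For the converse, we call an open set $\Nbh\subset\R^{n+m}$ \emph{rectangle-free} if two conditions hold for pairs $(x,u)$ in $\Nbh$. First, $u$ is determined by $x$ and $f(x,u)$. Second, there is no \emph{rectangle}, that is, there are no states $x\neq x'$ and $z\neq z'$ such that each of $x,x'$ can be steered to each of $z,z'$ in one step.

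This is the typical situation. Assume \eqref{eq:kalman} and $\operatorname{rank}B=m$. After reordering the states and taking $m$ components of $x^+$ as new inputs, the system locally reads $x^+=(f_1(x,u),u)$. Since $(A,B)$ has rank $n$, the kernel $V$ of $\partial_xf_1$ at the equilibrium has dimension $m$. Consider the bilinear map
\[
\Omega=\partial_x\partial_uf_1:\ V\times\R^m\to\R^{n-m}
\]
at the equilibrium.

\begin{lem}\label{lem:generic}
If $\Omega(\alpha,\alpha')\neq0$ whenever $\alpha\neq0$ and $\alpha'\neq0$, then the equilibrium has a rectangle-free neighborhood. For $n\geq3m-1$, this condition holds for an open and dense set of second derivatives of $f_1$.
\end{lem}

\begin{proof}
A rectangle gives $x\neq x'$ and $u\neq u'$ with
\[
f_1(x',u)-f_1(x,u)=0\,,\qquad f_1(x',u')-f_1(x,u')=0\,.
\]
Suppose that rectangles accumulate at the equilibrium. Along a subsequence, the directions of $x'-x$ and $u'-u$ converge to unit vectors $\alpha$ and $\alpha'$. Dividing the first equation by $|x'-x|$ gives $\alpha\in V$ in the limit. Dividing the difference of the two equations by $|x'-x|\,|u'-u|$ gives $\Omega(\alpha,\alpha')=0$.

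The pairs of unit vectors form a compact set of dimension $2m-2$, and $\Omega(\alpha,\alpha')=0$ imposes $n-m$ independent linear conditions on $\Omega$. If $n-m>2m-2$, the exceptional maps $\Omega$ therefore form a closed set of measure zero.
\end{proof}

We use Ramsey's theorem with the tower bound of Erd\H{o}s and Rado \cite{ER52} in the following form. For $s\geq j\geq2$ and $Q\geq2$, there is a number $R$ with $\log^*R=O(j+\log^*(Q+s))$ such that every coloring of the $j$-element subsets of a set of size at least $R$ with $Q$ colors is constant on the $j$-element subsets of some subset of size $s$.

\begin{thm}\label{thm:lower}
Let $\Nbh$ be rectangle-free, and let $K$ be a nonempty compact invariant set of solutions with values in $\Nbh$.
\begin{itemize}
\item[(i)] If the system is flat around $K$ and $\varphi(K)\supset\Exc(r,\eps,\ell)$, then the order $N$ of $F$ satisfies $\log^*(r/\eps)\leq C(N+1)$, where $C$ depends only on $\nu$.
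\item[(ii)] The system is not flat around any equilibrium in $\Nbh$.
\item[(iii)] The system is neither forward- nor backward-flat around $K$.
\end{itemize}
\end{thm}

\begin{proof}
(i): Write $x(k)=H(y_{[-N,N]}(k))$, so that $H$ has $t=2N+1$ arguments. Let $Y$ be the ordered set of the vectors $(j\eps,0,\ldots,0)$ with integers $0\leq j\leq r/\eps$. We may assume that $Y$ has more than $2\nu$ elements. A word of more than $2\nu$ distinct letters from $Y$, repeated periodically, lies in $\Exc(r,\eps,\ell)$. In particular, $H$ is defined on all increasing $t$-tuples from $Y$.

Color a subset $\{y_0<\ldots<y_t\}$ of $Y$ by the set of all $j\in\{1,\ldots,t\}$ for which omitting $y_{j-1}$ and omitting $y_j$ give different values of $H$. There are $2^t$ colors. Put $P=2t+2\nu$, and suppose that some subset of $Y$ of size $2P$ has a constant color $J$. Split this subset into $P$ consecutive pairs, and form words $y_1\ldots y_P$ by choosing one letter from each pair. For $t$ consecutive letters of such a word, switching the choice of the $j$th one changes the value of $H$ if and only if $j\in J$.

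If $J$ is empty, switch $y_t$. Every window of length $t$ containing this letter lies inside the word. The periodic repetitions of the two words thus give the same states, and hence the same inputs. This contradicts the injectivity of $F$.

If $J$ is not empty, let $j_1=\min J$ and $j_2=\max J+1$, and consider the consecutive states
\[
x=H(y_1,\ldots,y_t)\,,\qquad z=H(y_2,\ldots,y_{t+1})\,.
\]
Switching $y_{j_1}$ changes $x$ but not $z$, and switching $y_{j_2}$ changes $z$ but not $x$. The four choices give a rectangle, which is again a contradiction.

Hence $Y$ is smaller than the Ramsey number for $(t+1)$-element subsets, $2^t$ colors and size $2P$. This gives the claim.

(ii): Otherwise, normalize the flat output to vanish at the equilibrium. For a fixed small $r$ and all small $\eps$, the same maps make the system flat around $F(\Exc(r,\eps,1))$. This contradicts (i) as $\eps\to0$.

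(iii): We work in a small $\|\cdot\|$-ball around an element of $\varphi(K)$. Suppose that the system is forward-flat. A change of $y(k)$ alone leaves $w(j)$ unchanged for $j>k$. It must change $x(k)$, since otherwise $u(k)$, and then $y(k)$, would be unchanged too. Let $k+1\leq0$ be the earliest time at which the state can be altered by a change of $y(0)$ alone, anywhere in the ball. Take two sequences for which this happens, and replace their common entry $y(k)$ by another value. Among the four sequences obtained, $x(k)$ varies only with $y(k)$ and $x(k+1)$ varies only with $y(0)$, and both do vary. This is a rectangle.

Suppose that the system is backward-flat. A change of $y(k)$ alone now leaves $w(j)$ for $j<k$, and hence $x(k)$, unchanged. It must change $u(k)$ and therefore $x(k+1)$. Let $k\geq1$ be the latest time at which the state can be altered by a change of $y(0)$ alone. Varying $y(0)$ and $y(k)$ as before gives a rectangle.
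\end{proof}

Under the condition of Lemma~\ref{lem:generic} and for small $r$, the order in Theorem~\ref{thm:upper} is thus optimal up to constants.

\section{Examples}\label{sec:four}
The first example shows that periods proportional to $\nu$ really have to be excluded. The second one concerns exact sampled-data models.

\begin{exmp}\label{ex:academic}
Let $\mu_1,\ldots,\mu_P\in(0,1)$ be distinct, and consider the single-input system
\begin{equation}\label{eq:academic}
\begin{aligned}
x^{1,+}&=u\,,\qquad x^{j,+}=x^{j-1}, && j=2,\ldots,P,\\
z^{j,+}&=\mu_jz^j+u+u\,x^j, && j=1,\ldots,P,
\end{aligned}
\end{equation}
with $n=2P$ states. Along solutions, $x^j(k)=u(k-j)$. The linearization at the origin satisfies \eqref{eq:kalman} with $\nu=2P$, so Theorem~\ref{thm:local} applies once the periods up to $4P$ are excluded. Periodic solutions of every period exist arbitrarily close to the origin. We claim that \eqref{eq:academic} is not flat around any orbit of period $p\leq P=\nu/2$.

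Suppose it were. Replace each $u(k)$ and $z^j(k)$ by its formal Taylor series in $y$ at the corresponding $p$-periodic trajectory of the flat output. These series lie in an integral domain. Let $\partial_i$ denote the derivative with respect to $y(i)$. The set of all $k$ with $\partial_0u(k)\neq0$ is finite. It is not empty, since otherwise $\partial_0$ would annihilate all system variables, which contradicts $y=\varphi(w)$. Let $k_-$ and $k_+$ be its smallest and largest element, and choose a multiple $i$ of $p$ such that
\[
j=k_-+i-k_+\in\{1,\ldots,p\}\,.
\]
By time-invariance and periodicity, the smallest $k$ with $\partial_iu(k)\neq0$ is $k_++j$. In particular, $\partial_0\partial_iu(k)=0$ for all $k$. For $\omega(k)=\partial_0\partial_iz^j(k)$, the system equations give
\[
\omega(k+1)-\mu_j\,\omega(k)=\partial_iu(k)\;\partial_0u(k-j)\,.
\]
The right-hand side is nonzero exactly for $k=k_++j$. Since $\mu_j\neq0$, this is impossible for the finitely supported sequence $\omega$, and the claim follows. Hence, for even $\nu$, the number $2\nu$ in Theorem~\ref{thm:local} cannot be replaced by one below $\nu/2$. We do not know its optimal value.

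For $P=1$ and $\mu_1=1/2$, the system is
\[
x^+=u\,,\qquad z^+=\tfrac12z+u+ux\,.
\]
The predecessors of a state form a line, and different states have different lines. Thus the whole space is rectangle-free. By Theorem~\ref{thm:lower}, the system is flat around no equilibrium, and it is forward- or backward-flat around no nonempty compact invariant set. On the other hand, (A1) holds for every $\rho$, and for $\nu=2$ we have
\[
\det M(k)=-\tfrac12\big(1+u(k-1)\big)-u(k+1)\,.
\]
Thus (A2) holds for $\rho<1/3$. By Theorem~\ref{thm:global}, the system is flat around every compact invariant set of solutions with $\|u\|<1/3$ that contains no solution of period at most $4$.
\end{exmp}

\begin{exmp}
Let a smooth continuous-time system have a controllable linearization at an equilibrium, and consider its exact discretization with piecewise constant inputs. Linearization and exact discretization commute, and controllability is preserved for all sufficiently small sampling times $T_s>0$ \cite{KHN}. Theorem~\ref{thm:local} then applies, whether or not the continuous-time system is flat.

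The quadrotor model whose implicit Euler discretization is linearized in \cite{SKS} can be written as
\[
\begin{aligned}
\ddot p^1&=(g+u^1)(\sin\psi\tan\phi\sec\vartheta+\cos\psi\tan\vartheta)\,,\\
\ddot p^2&=(g+u^1)(-\cos\psi\tan\phi\sec\vartheta+\sin\psi\tan\vartheta)\,,\\
\ddot p^3&=u^1,\qquad\ddot\psi=u^2,\qquad\ddot\phi=u^3,\qquad\ddot\vartheta=u^4,
\end{aligned}
\]
with $n=12$ and $m=4$. At hover with zero angles, the first two equations linearize to $\ddot p^1=g\vartheta$ and $\ddot p^2=-g\phi$. The linearization thus consists of four integrator chains of lengths $2,2,4,4$. A sampled chain of length $j$ is reachable in $j$ steps for every $T_s>0$, so \eqref{eq:kalman} holds with $\nu=4$. Consequently, for every sampling time there is a neighborhood of hover in which the exact sampled-data model is flat around every compact invariant set of solutions that contains no solution of period at most $8$.
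\end{exmp}

\end{document}
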